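\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Dir}{\operatorname{Dir}}

\begin{document}
\title{What Is an Inexact Gradient Direction Worth? Quasi-Convex $(L_0,L_1)$-Smooth Optimization Beyond the Error Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{What Is an Inexact Gradient Direction Worth?}
\institute{}
\maketitle

\begin{abstract}
Normalized Gradient Descent minimizes a quasi-convex $(L_0,L_1)$-smooth function to accuracy $\varepsilon$ when the gradient directions have error $\delta=\mathcal O(\sqrt\varepsilon)$. We ask what less accurate directions are worth to a method that can also compare function values, and we determine the answer up to logarithmic factors. Let $R$ bound the distance to a minimizer, and let $S$ be the ratio of $R$ to the radius on which smoothness guarantees accuracy $\varepsilon$, so that $S^2\asymp L_0R^2/\varepsilon$ for small $\varepsilon$. In dimension $d$, the randomized oracle complexity is $\min\{S^2,d\}$ for $\delta\lesssim1/S$ and $d\min\{\delta^2S^2,d\}$ for $\delta\gtrsim1/S$. In particular, $\mathcal O(1+\delta^2d)$ comparisons per iteration remove the error floor of Normalized Gradient Descent, even when the errors are adversarial. The upper bounds need no lower bound on the gradient norm and no bound on the curvature of level sets. The lower bounds hold for all randomized methods, including those that receive exact function values and the optimal value.

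\keywords{Generalized Smoothness \and Quasi-Convexity \and Inexact Gradient \and Comparison Oracle \and Lower Bounds.}
\end{abstract}

\section{Introduction}
\subsection{Related Works}

The norm of the gradient of a quasi-convex function says little about the location of a minimizer, but its direction defines a separating hyperplane. This is why Normalized Gradient Descent (NGD) is the standard method for such functions \cite{nesterov,hazan}. Its analysis extends to the $(L_0,L_1)$-smooth functions of \cite{zhang,chen}; see \cite{vankov}. Kovalev and Stonyakin \cite{ks} showed that, on quasi-convex functions of this class, NGD keeps its $\mathcal O(1/\varepsilon)$ complexity when each direction has an error $\delta=\mathcal O(\sqrt\varepsilon)$. They also studied Polyak-type methods, which combine inexact directions with exact function values. An earlier analysis of inexact NGD appears in \cite{cai}.

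For a fixed $\delta$, the guarantee for NGD in \cite{ks} stops at an accuracy of order $\delta^2$. To go further, one can discard the given directions and rebuild accurate ones from comparisons of function values. This costs $\widetilde{\mathcal O}(d)$ comparisons per direction, and leads to methods with $\widetilde{\mathcal O}(d/\varepsilon)$ or $\widetilde{\mathcal O}(d^2)$ comparisons on smooth convex problems \cite{zl}; see also \cite{saha} and the accelerated method of \cite{rm}. Quasi-convex versions are given in \cite{gasnikov,sx}. The latter work uses a regularity radius of the level sets, and proves a lower bound on the number of normal directions used by span-based methods. Recent lower bounds for convex optimization from function values alone can be found in \cite{wu,dorn}.

Biased gradients have also been used to guide random search \cite{guided,cheng}. For smooth convex functions, a fixed relative error in the gradient still allows convergence at a dimension-free rate \cite{polyak,vasin}. These results leave the following question open.

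\begin{quote}
\emph{Suppose that the directions are too inaccurate for NGD, but function values can be compared. How much of the cost of quasi-convex optimization do the directions still save?}
\end{quote}

\subsection{Our Contribution}

The answer is expressed through the number $S$ defined in \eqref{eq:S}. It satisfies $S^2\le\max\{L_0/\varepsilon,L_1^2\}R^2$, and $S^2\asymp L_0R^2/\varepsilon$ when $\varepsilon\le L_0/L_1^2$.

\begin{enumerate}
\item We give a variant of NGD that needs $\mathcal O(S^2)$ iterations for every $\delta\le1$. An iteration uses one inexact direction and $\mathcal O(1+\delta^2d)$ comparisons (Theorem~\ref{th:ngd}). Thus the directions replace the factor $d$ in comparison-based NGD by $1+\delta^2d$.
\item We give a cutting-plane method with $\widetilde{\mathcal O}\bigl(d+d\min\{\delta^2S^2,d\}\bigr)$ oracle calls (Theorem~\ref{th:cut}).
\item We prove that, once $\delta S$ exceeds an absolute constant, every randomized method needs $\widetilde\Omega\bigl(d\min\{\delta^2S^2,d\}\bigr)$ calls, even with exact function values (Theorem~\ref{th:lower}).
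\item As a by-product, we obtain a convergence rate for the adaptive Polyak method that was proposed in \cite{ks} without analysis (Proposition~\ref{pr:small}).
\end{enumerate}

We are not aware of earlier matching bounds on the dependence on $\delta$ beyond the threshold of NGD.

\section{Problem Statement and Assumptions}

We minimize a differentiable function $f:\R^d\to\R$, starting from a point $x_0$. We assume that $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$, and write $f^*=f(x^*)$. A point $x$ is an \emph{$\varepsilon$-solution} if $f(x)-f^*\le\varepsilon$. The closed Euclidean ball with center $x$ and radius $t$ is denoted by $\mathcal B(x,t)$.

\medskip\noindent\textbf{Assumption 1 (Quasi-convexity).}
\emph{The sublevel sets of $f$ are convex, and $\nabla f(x)\ne0$ whenever $f(x)>f^*$.}
\medskip

The second condition ensures that $g(x):=\nabla f(x)/\|\nabla f(x)\|$ is defined at all non-optimal points. The first gives
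\begin{equation}\label{eq:qc}
f(y)\le f(x)\quad\Longrightarrow\quad\inner{\nabla f(x)}{y-x}\le0 .
\end{equation}

\noindent\textbf{Assumption 2 ($(L_0,L_1)$-smoothness).}
\emph{There are $L_0,L_1>0$ such that, for all $x,y$,}
\[
\|\nabla f(x)-\nabla f(y)\|\le\Bigl(L_0+L_1\sup_{z\in[x,y]}\|\nabla f(z)\|\Bigr)\|x-y\|.
\]

\noindent\textbf{Assumption 3 (Oracles).}
\emph{A direction call at $x$ returns a unit vector $\tilde g(x)$. Here $\tilde g$ is an arbitrary Borel map with}
\[
\|\tilde g(x)-g(x)\|\le\delta\quad\text{whenever }f(x)>f^*,\qquad\delta\in(0,1].
\]
\emph{A comparison of $x$ and $y$ tells whether $f(x)<f(y)$.}
\medskip

Both operations count as one oracle call. Methods know $d,L_0,L_1,R,\delta,\varepsilon$. Put
\begin{equation}\label{eq:S}
\omega(t):=\frac{L_0}{L_1^2}\bigl(e^{L_1t}-L_1t-1\bigr),\qquad r:=\omega^{-1}(\varepsilon),\qquad S:=\frac Rr .
\end{equation}
Under Assumption 2 we have $f(x)-f^*\le\omega(\|x-x^*\|)$ for all $x$; see \cite[Lemma~2]{ks} and \cite{vankov}. If $S<1$, then $x_0$ is already an $\varepsilon$-solution, so we assume $S\ge1$. Applying \eqref{eq:qc} to the point $x^*+tg(x)$ yields Nesterov's margin inequality \cite{nesterov}:
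\begin{equation}\label{eq:margin}
\inner{g(x)}{x-x^*}\ge\omega^{-1}\bigl(f(x)-f^*\bigr)\qquad\text{whenever }f(x)>f^*.
\end{equation}
Our upper bounds use smoothness only through \eqref{eq:margin}.

We now describe how comparisons correct a direction. For a unit vector $a$ and $\tau\in(0,1]$, let
\begin{equation}\label{eq:AB}
A:=\tau aa^\top+(I-aa^\top),\qquad B:=aa^\top+\tau(I-aa^\top).
\end{equation}
We draw a Gaussian vector $\xi$, probe the function along $A\xi$, and move along $\pm B\xi$. The probe is compressed along the known direction $a$, so that its outcome is sensitive to the unknown error. The identity $BA=\tau I$ then undoes the distortion.

\begin{lemma}\label{lem:mean}
Let $a,g$ be unit vectors with $\|a-g\|\le\tau\le1$. Let $\xi\sim N(0,I_d)$ and $\sigma^\circ:=\operatorname{sign}\inner g{A\xi}$. Then
\[
\E[\sigma^\circ B\xi]=\lambda g\quad\text{for some }\lambda\in[1/\sqrt\pi,\,1],\qquad \E\|B\xi\|^2\le1+\tau^2d .
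\]
\end{lemma}
\begin{proof}See Subsection~\ref{pf:mean}.\end{proof}

For $\tau=1$ this is the identity behind one-bit compressed sensing and dueling optimization \cite{pv,saha}.

A comparison at a finite distance need not return the sign of the directional derivative. The usual remedy is to take that distance small relative to $\|\nabla f\|$, which in our class has no positive lower bound. The next lemma shows that a random shift of the base point is enough.

\begin{lemma}\label{lem:sign}
Let Assumption 1 hold. Fix $x\in\R^d$, $\rho>0$ and $p,\tau\in(0,1]$. Let $y=x+\rho\zeta$ with $\zeta\sim N(0,I_d)$. Let $a$ be any random unit vector, possibly dependent on $y$, and let $\xi\sim N(0,I_d)$ be independent of $(y,a)$. Put
\begin{equation}\label{eq:sigma}
h:=\frac{p^3\tau^2\rho}{216\,d^{3/2}},\qquad
\sigma:=\begin{cases}-1,&f\bigl(y+hA\xi/\|A\xi\|\bigr)<f(y),\\ +1,&\text{otherwise.}\end{cases}
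\end{equation}
Then
\[
\Prob\bigl(f(y)>f^*\ \text{and}\ \sigma\ne\operatorname{sign}\inner{g(y)}{A\xi}\bigr)\le p .
\]
\end{lemma}
\begin{proof}See Subsection~\ref{pf:sign}.\end{proof}

Given parameters $m,p,\rho$, we write
\[
\Dir(y,a,\tau):=\frac1m\sum_{i=1}^m\sigma_iB\xi_i ,
\]
where $\xi_1,\dots,\xi_m$ are fresh independent standard Gaussian vectors and $\sigma_i$ is obtained from $\xi_i$ by \eqref{eq:sigma}. One evaluation of $\Dir$ costs $m$ comparisons.

\section{Normalized Gradient Descent}

We begin with errors below the threshold, where no correction is needed. The constant-step case of the next statement is a form of \cite[Theorem~1]{ks}.

\begin{proposition}\label{pr:small}
Let Assumptions 1--3 hold with $\delta S\le1/2$, and consider the iteration $x_{k+1}=x_k-\beta_k\tilde g(x_k)$.
\begin{enumerate}
\item If $\beta_k=r/2$, then some $x_k$ with $k\le4S^2$ is an $\varepsilon$-solution.
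\item Let $\nu e^\nu=1$, and let $\beta_k=(f(x_k)-f^*)/M_k$, where $M_k>0$ solves
\[
\frac{\nu M_k^2}{2(L_0+L_1M_k)}=f(x_k)-f^* .
\]
This is the adaptive Polyak stepsize of \cite{ks}. Then some $x_k$ with
\[
k\le\max\Bigl\{\frac{4L_0}{\nu\varepsilon},\frac{16L_1^2}{\nu^2}\Bigr\}R^2
\]
is an $\varepsilon$-solution.
\end{enumerate}
\end{proposition}
\begin{proof}See Subsection~\ref{pf:small}.\end{proof}

For larger $\delta$, the error term $\delta R$ can cancel the margin $r$ in \eqref{eq:margin}. Algorithm~\ref{alg:ngd} trades this bias for variance, which averages out over the iterations.

\begin{algorithm}[H]
\caption{NGD with Directions Corrected by Comparisons}\label{alg:ngd}
\begin{algorithmic}[1]
\Require $x_0$, $N=\lceil48S^2\rceil$, $m=\lceil1+\delta^2d\rceil$, $\rho=r/(48\sqrt d)$, $p=(192S)^{-2}$.
\For{$k=0,\dots,N-1$}
\State $y_k\gets x_k+\rho\zeta_k$, where $\zeta_k\sim N(0,I_d)$
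\State $G_k\gets\Dir(y_k,\tilde g(y_k),\delta)$
\State $x_{k+1}\gets$ the projection of $x_k-\frac r4G_k$ onto $\mathcal B(x_0,R)$
\EndFor
\State \Return the best of $y_0,\dots,y_{N-1}$, found by comparisons
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:ngd}
Under Assumptions 1--3, Algorithm~\ref{alg:ngd} returns an $\varepsilon$-solution with probability at least $2/3$. It makes $\mathcal O(S^2)$ direction calls and $\mathcal O\bigl((1+\delta^2d)S^2\bigr)$ comparisons.
\end{theorem}
\begin{proof}See Subsection~\ref{pf:ngd}.\end{proof}

Hence errors $\delta\le d^{-1/2}$ cost only a constant factor relative to the bound for exact NGD, at every accuracy. Taking the best of $\mathcal O(\ln(1/\eta))$ independent runs reduces the failure probability to $\eta$. For $\delta=1$ we have $A=B=I$, so the method uses comparisons alone and needs $\mathcal O(dS^2)$ of them.

\section{A Cutting-Plane Method}

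When $d<S^2$, it can be better to make fewer and more accurate steps. A cut has to be accurate only along the single direction $x_k-x^*$. This observation was used for stochastic convex optimization in \cite{marsden}. Here it means that about $\delta^2S^2$ comparisons per cut suffice. If that number exceeds $d$, we first improve the direction itself.

Let $\mathcal L:=\ln(2dS)$ and $D:=1+\min\{\delta^2S^2,d\}$, and let $C_0$ be a sufficiently large absolute constant.

\begin{algorithm}[H]
\caption{Center of Gravity Method with Corrected Directions}\label{alg:cut}
\begin{algorithmic}[1]
\Require $Q_0=\mathcal B(x_0,2R)$, $N=\lceil3d\ln(32\sqrt d\,S)\rceil$, $m=\lceil C_0D\mathcal L\rceil$, $\rho=r/(20N\sqrt d)$, $p=1/\bigl(10mN(2+\log_2S)\bigr)$.
\For{$k=0,\dots,N-1$}
\State $x_k\gets$ the centroid of $Q_k$; \ $y_k\gets x_k+\rho\zeta_k$, where $\zeta_k\sim N(0,I_d)$
\State $a\gets\tilde g(y_k)$; \ $\tau\gets\delta$
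\While{$\tau^2S^2>d$}
\State $G\gets\Dir(y_k,a,\tau)$; \ $a\gets G/\|G\|$; \ $\tau\gets\tau/2$
\EndWhile
\State $G_k\gets\Dir(y_k,a,\tau)$; \ $Q_{k+1}\gets\{x\in Q_k:\inner{G_k}{x-x_k}\le0\}$
\EndFor
\State \Return the best of $y_0,\dots,y_{N-1}$, found by comparisons
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:cut}
Under Assumptions 1--3, Algorithm~\ref{alg:cut} returns an $\varepsilon$-solution with probability at least $2/3$. It makes $\mathcal O\bigl(d(1+\min\{\delta^2S^2,d\})\mathcal L^3\bigr)$ oracle calls.
\end{theorem}
\begin{proof}See Subsection~\ref{pf:cut}.\end{proof}

The theorem concerns oracle calls only. We do not count the cost of computing centroids.

\section{Lower Bounds}

\begin{theorem}\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Let $L_0,L_1,R,\varepsilon>0$ and $\delta\in(0,1]$, and suppose that $d\ge C$ and $S\ge C$. Consider a randomized method that makes at most $N$ oracle calls and returns an $\varepsilon$-solution with probability at least $2/3$ for every pair $(f,\tilde g)$ satisfying Assumptions 1--3. Then
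\begin{equation}\label{eq:low1}
N\ge c\min\{S^2,d\}.
\end{equation}
If, in addition, $\delta S\ge C$, then
\begin{equation}\label{eq:low2}
N\ge c\,\frac{d\,\min\{\delta^2S^2,d\}}{\ln\min\{\delta^2S^2,d\}} .
\end{equation}
Both bounds remain true if the method knows $f^*$ and every direction call also returns the exact value of $f$.
\end{theorem}
\begin{proof}See Subsections~\ref{pf:hard} and~\ref{pf:lower}.\end{proof}

The proof hides about $\delta^2S^2$ Gaussian vectors in the normals of half-spaces that are almost parallel to one coordinate hyperplane. Their tilt is smaller than $\delta$, so the oracle need not report it. To find an $\varepsilon$-solution, a method must correlate with the sum of the hidden vectors. However, a function value reveals only an index and one linear measurement of one of them.

The use of many nearly orthogonal hidden vectors goes back to Nemirovski and Yudin \cite{ny}, and \eqref{eq:low1} is the analogue of their bound for nonsmooth problems. We also use the conditional independence of inputs given a transcript, a standard tool in distributed estimation \cite{braverman}.

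\begin{corollary}\label{cor}
Let $d,S\ge C$. Up to factors polynomial in $\ln(dS)$, the randomized oracle complexity under Assumptions 1--3 equals
\[
\begin{cases}
\min\{S^2,d\},&\delta S\le1/2,\\
d\,\delta^2S^2,&C\le\delta S\le\sqrt d,\\
d^2,&\delta S\ge\max\{C,\sqrt d\}.
\end{cases}
\]
If $d\ge S^2$ and $\delta S\ge C$, then Algorithm~\ref{alg:ngd} is optimal up to a factor $\mathcal O(\ln(\delta S))$.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{pr:small} with Theorems~\ref{th:ngd}--\ref{th:lower}. In Proposition~\ref{pr:small}, the best iterate is selected by comparisons. For the last claim, note that $\delta^2d\ge\delta^2S^2\ge1$. \qed
\end{proof}

For $\varepsilon\le L_0/L_1^2$, the middle case reads $\widetilde\Theta(d\,\delta^2L_0R^2/\varepsilon)$. In high dimension the complexity therefore jumps from a dimension-free value to order $d$ as $\delta$ crosses the scale $\sqrt{\varepsilon/(L_0R^2)}$, and then grows quadratically in $\delta$. In the last case the directions save at most logarithmic factors over comparisons alone.

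\begin{remark}
The proof of \eqref{eq:low2} also covers oracles that return an unnormalized gradient with relative error $\delta$: replace the reply $(-1)^je_1$ in Subsection~\ref{pf:lower} by $\kappa(-1)^je_1$, and return the exact gradient elsewhere. Thus the dimension-free rates known for convex functions under a fixed relative error have no quasi-convex counterpart.
\end{remark}

\begin{remark}
We do not determine the logarithmic factors, or the behavior in the window $1/2<\delta S<C$. The upper bounds rely on exact comparisons at polynomially small distances. The hard functions are very flat away from the minimizer, so the lower bounds need not persist under an additional growth condition.
\end{remark}

\begin{thebibliography}{99}
\bibitem{braverman} Braverman, M., Garg, A., Ma, T., Nguyen, H.L., Woodruff, D.P.: Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In: STOC (2016)
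\bibitem{cai} Cai, H., McKenzie, D., Yin, W., Zhang, Z.: A one-bit, comparison-based gradient estimator. arXiv:2010.02479 (2020)
\bibitem{chen} Chen, Z., Zhou, Y., Liang, Y., Lu, Z.: Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. arXiv:2303.02854 (2023)
\bibitem{cheng} Cheng, S., Wu, G., Zhu, J.: On the convergence of prior-guided zeroth-order optimization algorithms. In: NeurIPS (2021)
\bibitem{ds} Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol.~1, pp. 317--366 (2001)
\bibitem{dorn} Dorn, Y., Dvinskikh, D., Loginov, T., Osmanov, O., Shestakov, A., Tupitsa, N., Gasnikov, A.: Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345 (2026)
\bibitem{gasnikov} Gasnikov, A.V., et al.: On quasi-convex smooth optimization problems by a comparison oracle. arXiv:2411.16745 (2024)
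\bibitem{grunbaum} Gr\"unbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. \textbf{10}, 1257--1261 (1960)
\bibitem{hazan} Hazan, E., Levy, K.Y., Shalev-Shwartz, S.: Beyond convexity: stochastic quasi-convex optimization. arXiv:1507.02030 (2015)
\bibitem{ks} Kovalev, E., Stonyakin, F.: Normalized first-order methods for (quasi)-convex $(L_0,L_1)$-smooth optimization with inexact gradients. arXiv:2607.26969 (2026)
\bibitem{guided} Maheswaranathan, N., Metz, L., Tucker, G., Choi, D., Sohl-Dickstein, J.: Guided evolutionary strategies: augmenting random search with surrogate gradients. In: ICML (2019)
\bibitem{marsden} Marsden, A., O'Carroll, L., Sidford, A., Zhang, C.: Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745 (2025)
\bibitem{ny} Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
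\bibitem{nesterov} Nesterov, Y.: Lectures on Convex Optimization, 2nd edn. Springer (2018)
\bibitem{pv} Plan, Y., Vershynin, R.: Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. IEEE Trans. Inf. Theory \textbf{59}, 482--494 (2013)
\bibitem{polyak} Polyak, B.T.: Introduction to Optimization. Optimization Software (1987)
\bibitem{rm} Richt\'arik, P., Mahran, A.: Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533 (2026)
\bibitem{saha} Saha, A., Koren, T., Mansour, Y.: Dueling convex optimization. In: ICML (2021)
\bibitem{sx} Scheinberg, K., Xiong, Z.: Function-free optimization via comparison oracles. arXiv:2604.26867 (2026)
\bibitem{vankov} Vankov, D., Rodomanov, A., Nedich, A., Sankar, L., Stich, S.U.: Optimizing $(L_0,L_1)$-smooth functions by gradient methods. arXiv:2410.10800 (2024)
\bibitem{vasin} Vasin, A., et al.: On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628 (2025)
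\bibitem{vershynin} Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
\bibitem{wu} Wu, W., Zhang, H., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z.: Near-optimal deterministic exact-value complexity for smooth convex optimization. arXiv:2609.18230 (2026)
\bibitem{zl} Zhang, C., Li, T.: Comparisons are all you need for optimizing smooth functions. arXiv:2405.11454 (2024)
\bibitem{zhang} Zhang, J., He, T., Sra, S., Jadbabaie, A.: Why gradient clipping accelerates training: a theoretical justification for adaptivity. In: ICLR (2020)
\end{thebibliography}

\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:mean}}\label{pf:mean}

We have $\sigma^\circ=\operatorname{sign}\inner{Ag}\xi$. The component of $\xi$ orthogonal to $Ag$ is centered and independent of $\sigma^\circ$. Hence $\E[\sigma^\circ\xi]=\sqrt{2/\pi}\,Ag/\|Ag\|$. Since $BA=\tau I$,
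\[
\E[\sigma^\circ B\xi]=\sqrt{\frac2\pi}\,\frac{\tau}{\|Ag\|}\,g .
\]
The component of $g$ orthogonal to $a$ has norm at most $\|g-a\|\le\tau$, so $\|Ag\|^2\le2\tau^2$. Also $\|Ag\|\ge\tau$, because $A\succeq\tau I$. This gives the range of $\lambda$. Finally, $\E\|B\xi\|^2=\operatorname{tr}B^2=1+\tau^2(d-1)$. \qed

\subsection{Proof of Lemma~\ref{lem:sign}}\label{pf:sign}

Put $\alpha:=p\tau/(2\sqrt d)$ and $H:=6h/\alpha$. Call a point $y$ \emph{bad} if $f(y)>f^*$ and there is a unit vector $e$ with
\[
\inner{g(y)}e<-\alpha,\qquad f(y+he)\ge f(y).
\]
To bound the probability that $y$ is bad, take an auxiliary vector $z\sim N(0,I_d)$ independent of $y$. We estimate in two ways the probability of the event
\[
\mathcal E:=\bigl\{\inner{\nabla f(y)}z<0,\ \ f(y+Hz)\ge f(y)\bigr\}.
\]

\emph{Upper estimate.} Fix $z\ne0$ and a line $\{y'+tz\}$, and let $F(t):=f(y'+tz)$. We claim that the set of $t$ with $F'(t)<0$ and $F(t+H)\ge F(t)$ has diameter at most $H$. Suppose that it contains $t$ and $t'>t+H$. There is $t_1\in(t,t+H)$ with $F(t_1)<F(t)\le F(t+H)$. Since $F'(t')<0$, \eqref{eq:qc} gives $F(t')<F(t+H)$. As $t_1<t+H<t'$, this contradicts quasi-convexity.

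Thus, on each line parallel to $z$, the event confines $y$ to an interval of length $H\|z\|$. The conditional density of $y$ on that line is at most $1/(\rho\sqrt{2\pi})$. Therefore
\[
\Prob(\mathcal E)\le\frac{H\sqrt d}{\rho\sqrt{2\pi}} .
\]

\emph{Lower estimate.} Fix a bad point $y$ with its vector $e$. The set $Q:=\{f<f(y)\}$ is open and convex. Its closure contains $y$, since $\nabla f(y)\ne0$, and $y+he\notin Q$. So there is a unit vector $v$ with $\inner v{w-y}<h\inner ve$ for all $w\in Q$. Letting $w\to y$ gives $\inner ve\ge0$. Hence $\|v-g(y)\|\ge\alpha$, and the angle between $v$ and $g(y)$ is at least $\alpha$.

If $\inner vz\ge h/H=\alpha/6$, then $y+Hz\notin Q$. Consequently,
\begin{align*}
\Prob(\mathcal E\mid y)&\ge\Prob\bigl(\inner{g(y)}z<0<\inner vz\bigr)-\Prob\bigl(0<\inner vz<\alpha/6\bigr)\\
&\ge\frac\alpha{2\pi}-\frac\alpha{6\sqrt{2\pi}}\ge\frac\alpha{11}.
\end{align*}
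The two estimates give
\[
\Prob(y\text{ is bad})\le\frac{27h\sqrt d}{\rho\alpha^2}=\frac p2 .
\]

Now fix $(y,a)$ such that $f(y)>f^*$ and $y$ is not bad, and write $g=g(y)$. If $\inner g{A\xi}>0$, then $\sigma=1$ by \eqref{eq:qc}. If $\inner g{A\xi}<-\alpha\|A\xi\|$, then $\sigma=-1$, because $y$ is not bad. Since $\|A\xi\|\le\|\xi\|$ and $\|Ag\|\ge\tau$, a wrong sign requires
\[
-\frac\alpha\tau\le\inner{\frac{Ag}{\|Ag\|}}{\frac\xi{\|\xi\|}}\le0 .
\]
A coordinate of a uniformly random unit vector lies in $[-t,0]$ with probability at most $t\sqrt d$. The last event therefore has probability at most $\alpha\sqrt d/\tau=p/2$. \qed

\subsection{Proof of Proposition~\ref{pr:small}}\label{pf:small}

Let $\Delta_k:=f(x_k)-f^*>\varepsilon$ and $r_k:=\omega^{-1}(\Delta_k)>r$. Suppose that $\|x_k-x^*\|\le R$ and $\beta_k\le r_k/2$. By \eqref{eq:margin},
\[
\inner{\tilde g(x_k)}{x_k-x^*}\ge r_k-\delta R\ge r_k/2\ge\beta_k ,
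\]
so $\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\beta_k^2$. By induction, the sum of $\beta_k^2$ over the steps before the first $\varepsilon$-solution is at most $R^2$. This proves the first statement.

For the second, eliminating $M_k$ gives $2L_1\beta_k<\nu$ and
\[
\Delta_k=\frac{2L_0\beta_k^2}{\nu-2L_1\beta_k}.
\]
Since $e^t-t-1\le\frac34t^2$ on $[0,1]$ and $\nu<2/3$, we get $\omega(2\beta_k)\le3L_0\beta_k^2\le\Delta_k$. That is, $\beta_k\le r_k/2$. Moreover, either $\beta_k\ge\nu/(4L_1)$, or $\varepsilon<\Delta_k\le4L_0\beta_k^2/\nu$. The bound on $k$ follows. \qed

\subsection{Proof of Theorem~\ref{th:ngd}}\label{pf:ngd}

Let $T$ be the first index $k$ for which $y_k$ is an $\varepsilon$-solution, with $T=N$ if there is none. Put $w_k:=x_k-x^*$, so that $\|w_k\|\le2R$. For $k<N$, the indicator $I_k$ of $\{T>k\}$ is determined by $y_0,\dots,y_k$.

Condition on the history up to and including $y_k$. The $m$ summands of $G_k$ are then independent and identically distributed, with second moment at most $m$. Their mean has norm at most $1$, because $\E|\inner{B\xi}e|\le1$ for every unit vector $e$. Hence
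\begin{equation}\label{eq:second}
\E\bigl[I_k\|G_k\|^2\bigr]\le2\,\Prob(T>k).
\end{equation}

On $\{T>k\}$, let $G_k^\circ$ be the same average with each $\sigma_i$ replaced by $\operatorname{sign}\inner{g(y_k)}{A\xi_i}$. By \eqref{eq:margin} we have $\inner{g(y_k)}{w_k}\ge r-\rho\|\zeta_k\|$ on this event. Lemma~\ref{lem:mean}, in which $1/2\le\lambda\le1$, gives
\[
\E\bigl[I_k\inner{G_k^\circ}{w_k}\bigr]\ge\frac r2\,\Prob(T>k)-\rho\sqrt d .
\]
Lemma~\ref{lem:sign} and the Cauchy--Schwarz inequality, applied to each summand, give
\[
\E\bigl[I_k\,|\inner{G_k-G_k^\circ}{w_k}|\bigr]\le2\sqrt p\cdot2R .
\]
Since $\rho\sqrt d+4R\sqrt p=r/24$, we obtain
\begin{equation}\label{eq:first}
\E\bigl[I_k\inner{G_k}{w_k}\bigr]\ge\frac r2\,\Prob(T>k)-\frac r{24}.
\end{equation}

Let $V_k:=\|w_{\min\{k,T\}}\|^2$. The projection does not increase the distance to $x^*$. Thus \eqref{eq:second} and \eqref{eq:first} yield
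\[
\E[V_{k+1}-V_k]\le\E\Bigl[I_k\Bigl(-\frac r2\inner{G_k}{w_k}+\frac{r^2}{16}\|G_k\|^2\Bigr)\Bigr]\le-\frac{r^2}8\,\Prob(T>k)+\frac{r^2}{48}.
\]
We sum over $k<N$ and use $V_0\le R^2$, $V_N\ge0$ and $\Prob(T>k)\ge\Prob(T=N)$. This gives
\[
\Prob(T=N)\le\frac{8S^2}N+\frac16\le\frac13 .
\]
The method makes $N$ direction calls and at most $N(m+1)$ comparisons. \qed

\subsection{Proof of Theorem~\ref{th:cut}}\label{pf:cut}

Each iteration evaluates $\Dir$ at most $2+\log_2S$ times. This gives the stated number of calls.

Consider one evaluation $G=\Dir(y_k,a,\tau)$ at which $y_k$ is not an $\varepsilon$-solution and $\|a-g\|\le\tau$, where $g=g(y_k)$. Let $G^\circ$ be the corresponding average with the signs $\operatorname{sign}\inner g{A\xi_i}$. For a fixed vector $w$, each summand of $\inner{G^\circ}w$ has the same absolute value as a centered Gaussian variable with standard deviation
\[
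\|Bw\|\le\min\bigl\{\|w\|,\ |\inner gw|+2\tau\|w\|\bigr\}.
\]
Put $t:=1/(64\sqrt D)$. By Lemma~\ref{lem:mean} and Hoeffding's inequality for sub-Gaussian variables \cite[Section~2.6]{vershynin}, the bound
\begin{equation}\label{eq:conc}
|\inner{G^\circ-\lambda g}w|\le t\|Bw\|
\end{equation}
fails with conditional probability at most $2\exp(-c_0mt^2)$, where $c_0>0$ is an absolute constant.

We require \eqref{eq:conc} for $w=x_k-x^*$ and for the vectors of an orthonormal basis containing $g$. Over the whole run, this is at most $(d+1)N(2+\log_2S)$ requirements. For large $C_0$, the probability that any of them fails is at most $1/10$. By Lemma~\ref{lem:sign}, the probability that some sign at a non-optimal $y_k$ is wrong is at most $1/10$. By Markov's inequality, the probability that $\rho\|\zeta_k\|>r/2$ for some $k$ is at most $1/10$.

Suppose that none of these failures occurs and that no $y_k$ is an $\varepsilon$-solution. We derive a contradiction.

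\emph{The inner loop preserves $\|a-g\|\le\tau$.} This inequality holds at the start by Assumption 3. If the loop is entered, then $D\ge d$. By \eqref{eq:conc}, $\inner Gg\ge\lambda-t\ge1/2$, and the component of $G$ orthogonal to $g$ has norm at most $2\tau t\sqrt d\le\tau/4$. The angle between $G$ and $g$ is therefore at most $\tau/2$, as required.

\emph{Every cut preserves a ball around $x^*$.} After the loop, $\tau R\le r\sqrt D$. For $w=x_k-x^*$ we have $\|w\|\le3R$, and $\mu:=\inner gw\ge r/2$ by \eqref{eq:margin}. Hence
\[
\inner{G_k}w\ge\lambda\mu-t(\mu+6\tau R)\ge\frac r4-\frac{6r}{64}\ge\frac r8 .
\]
Also $\|G_k\|\le1+t\sqrt d\le2\sqrt d$. So the cut removes no point of $\mathcal B\bigl(x^*,r/(16\sqrt d)\bigr)$, and this ball lies in $Q_0$.

It follows that $\operatorname{vol}Q_N/\operatorname{vol}Q_0\ge(32\sqrt d\,S)^{-d}$. On the other hand, a cut through the centroid of a convex body retains at most a fraction $1-1/e$ of its volume \cite{grunbaum}. Since $(1-1/e)^N<e^{-N/3}\le(32\sqrt d\,S)^{-d}$, this is a contradiction. \qed

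\subsection{The Hard Functions}\label{pf:hard}

Let $x_0=0$ and $n:=d-1$. Write $x=(x^{(1)},x')\in\R\times\R^n$, and let $e_1$ be the first coordinate vector. Fix $\tau\in(0,1]$; later we take $\tau=\delta$ or $\tau=1$. Let $K$ be the largest even integer not exceeding $\min\{(\tau S/20)^2,n/16\}$. We choose the constant $C$ in Theorem~\ref{th:lower} so large that $K\ge10^5$ in both cases. Put
\[
s:=\frac{\tau R}{20\sqrt K}\ge r .
\]

Let $U$ be a $K\times n$ matrix with independent standard Gaussian rows $u_1,\dots,u_K$. Let $b_0$ be uniform on $[-9R^2,-4R^2]$, and let $b_1,\dots,b_K$ be uniform on $[s,2s]$. All these variables are independent. Define
\[
\ell_0(x):=\|x\|^2,\qquad \ell_j(x):=(-1)^jx^{(1)}+\frac{\tau}{2\sqrt n}\inner{u_j}{x'}\quad(1\le j\le K),
\]
and
\[
c_j:=\ell_j+b_j,\qquad P:=\{x:\ c_j(x)\le0\ \text{for }0\le j\le K\}.
\]
Adding the $K$ linear constraints cancels the first coordinate. Thus
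\begin{equation}\label{eq:corr}
x\in P\quad\Longrightarrow\quad\|x\|\le3R\quad\text{and}\quad\Bigl|\Bigl\langle\sum_{j=1}^Ku_j,\,x'\Bigr\rangle\Bigr|\ge\frac{2\sqrt n\,Ks}\tau=\frac{R\sqrt{Kn}}{10}.
\end{equation}

Call $U$ \emph{good} if all its singular values lie in $[\sqrt n/2,3\sqrt n/2]$. We use the standard Gaussian estimates \cite{ds}: the singular values lie within $\sqrt K+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$, and the operator norm $\|U\|$ has mean at most $\sqrt n+\sqrt K$ and variance at most $1$. They give
\begin{equation}\label{eq:good}
\Prob(U\text{ is not good})\le2e^{-n/32},\qquad\E\|U\|^2\le2n .
\end{equation}

For good $U$, let
\[
x^*:=\Bigl(0,\ -\frac{10s\sqrt n}\tau\,U^\top(UU^\top)^{-1}\mathbf 1\Bigr).
\]
Then $\|x^*\|\le20s\sqrt K/\tau=R$. For $j\ge1$ we have
\begin{equation}\label{eq:tilt}
\ell_j(x^*)=-5s,\qquad\|\nabla\ell_j-(-1)^je_1\|\le\tfrac34\tau,\qquad\|\nabla\ell_j\|\le\tfrac54 .
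\end{equation}
Since $r\le s$ and $2r\le R$, it follows that $\mathcal B(x^*,2r)\subset P$.

For $x\notin P$, let $j(x)$ be the least index with $c_j(x)>0$. Given $\eta\in(0,1)$, call $x$ \emph{clear} if $x\notin P$ and $c_{j(x)}(x)>\eta$.

\begin{lemma}\label{lem:hard}
For every $\eta\in(0,1)$ there are numbers $\kappa>0$, $a_0,\dots,a_K$ and $f^*$, independent of $U$ and $b$, with the following property. For every good $U$ and every $b$, there is a function $f$ satisfying Assumptions 1 and 2 such that:
\begin{enumerate}
\item $x^*$ minimizes $f$, $f(x^*)=f^*$, and $f-f^*>\varepsilon$ outside $P$;
\item at every clear point $x$, with $j=j(x)$,
\[
f(x)=a_j+\kappa\ell_j(x),\qquad\nabla f(x)=\kappa\nabla\ell_j(x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a convex function that selects the first violated constraint.} Put $c_{K+1}(x):=2+\|x-x^*\|^2$ and $b_{K+1}:=0$. Choose $W\ge2$, depending only on $R$, such that $|b_j|\le W$, and $|c_j|\le W$ on $\mathcal B(0,3R)$, for all $0\le j\le K+1$. Define
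\[
\gamma_{K+1}:=1,\qquad\gamma_j:=(W\gamma_{j+1}+2)/\eta\quad(j=K,\dots,1).
\]
On $\{c_0>\eta\}$ we have $1+\|x\|^2\le c_0(x)(2+9R^2)/\eta$, while every $c_j$ is bounded by a fixed multiple of $1+\|x\|^2$. So we can fix $\gamma_0\ge(W\gamma_1+2)/\eta$, independent of $U$ and $b$, such that $\gamma_0c_0\ge\gamma_jc_j+2$ on this set for all $j\ge1$.

Let $\theta_0,\dots,\theta_{K+1}$ be independent random variables with a smooth even density supported in $[-\frac12,\frac12]$, and put
\[
\Phi(x):=\E_\theta\max_{0\le j\le K+1}\bigl(\gamma_jc_j(x)+\theta_j\bigr).
\]
This function is convex and $C^\infty$, and $\Phi\ge c_{K+1}$. If one of the numbers $\gamma_jc_j(x)$ exceeds all the others by more than $1$, then $\Phi=\gamma_jc_j$ near $x$. We use this in two situations.
\begin{itemize}
\item If $x\in P$, then $\Phi=c_{K+1}$ near $x$. In particular, $x^*$ is the unique minimizer of $\Phi$.
\item If $x$ is clear and $j=j(x)$, then $\Phi=\gamma_jc_j$ near $x$. For $j=0$ this is the choice of $\gamma_0$. For $j\ge1$, the earlier terms are nonpositive and the later ones are at most $W\gamma_{j+1}$. In both cases $\Phi(x)>W\gamma_{j+1}+2$, and for $j\ge1$ also $\Phi(x)\le W\gamma_j$.
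\end{itemize}

\emph{Step 2: removing the offsets from the values.} For $0\le j\le K+1$, let
\[
\Psi_j(t):=t/\gamma_j-b_j-5Wj .
\]
Set $\Psi:=\Psi_j$ on $[W\gamma_{j+1}+2,\,W\gamma_j+1]$. This interval is extended to $+\infty$ for $j=0$ and to $-\infty$ for $j=K+1$. On each remaining interval $[W\gamma_j+1,\,W\gamma_j+2]$, $1\le j\le K+1$, set
\[
\Psi:=(1-\chi_j)\Psi_j+\chi_j\Psi_{j-1}.
\]
Here $\chi_j$ is a fixed smooth nondecreasing function, equal to $0$ to the left of that interval and to $1$ to its right. On that interval,
\[
\Psi_{j-1}-\Psi_j\ge5W-2W-(W+2)>0 .
\]
Hence $\Psi$ is smooth and $\Psi'>0$ everywhere.

By Step 1, the function $F:=\Psi\circ\Phi$ equals $\ell_j-5Wj$ near each clear point $x$, where $j=j(x)$. In particular, $F(x)=\|x\|^2$ when $\|x\|^2>9R^2+1$. Also $F(x^*)=2-5W(K+1)$. The Hessian of $F$ is jointly continuous in $(x,U,b)$, and the pairs $(U,b)$ with $U$ good form a compact set. So there is $\kappa>0$, independent of $U$ and $b$, with $\kappa\|\nabla^2F\|\le L_0/2$ on $\R^d$.

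\emph{Step 3: a well of depth $\varepsilon$.} Define $\psi$ by $\psi(0)=0$ and
\[
\psi'(t):=\tfrac12\,\omega'\bigl(\min\{t,2r-t\}\bigr)\quad(0\le t\le2r),\qquad\psi'(t):=0\quad(t>2r).
\]
Then $\psi(t)=\varepsilon$ for $t\ge2r$. Put
\[
f(x):=\psi(\|x-x^*\|)+\kappa F(x).
\]
Since $\mathcal B(x^*,2r)\subset P$, statements 1 and 2 hold with $a_j=\varepsilon-5\kappa Wj$ and $f^*=\kappa F(x^*)$.

We have $\Phi\ge2+\|x-x^*\|^2$, with equality on $\mathcal B(x^*,2r)$. Therefore $\psi(\|x-x^*\|)=\psi(\sqrt{\Phi(x)-2})$ for all $x$. Thus $f$ is an increasing function of the convex function $\Phi$, and for $x\ne x^*$ the vector $\nabla f(x)$ is a positive multiple of $\nabla\Phi(x)\ne0$. This proves Assumption 1.

Let $t=\|x-x^*\|\notin\{0,r,2r\}$. The Hessian of the radial term has eigenvalues $\psi''(t)$ and $\psi'(t)/t$. Since $\omega''=L_0+L_1\omega'$ and $\omega'(u)\le u\,\omega''(u)$, both are at most $L_0/2+L_1\psi'(t)$ in absolute value. On $\mathcal B(x^*,2r)$, the gradients of the two terms of $f$ point the same way, so $\psi'(t)\le\|\nabla f(x)\|$ everywhere. Consequently,
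\[
\|\nabla^2f(x)\|\le L_0+L_1\|\nabla f(x)\|.
\]
The gradient of $f$ is continuous, and a segment contains only finitely many of the excluded points. Integrating along segments gives Assumption 2. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{pf:lower}

We let every query return both $f(x)$ and $\tilde g(x)$. We simulate a comparison by two queries and count the output as one more query. This turns $N$ calls into at most $N':=2N+1$ queries. We use the functions of Lemma~\ref{lem:hard} in two ways.

\medskip\noindent\textbf{Case 1: bound \eqref{eq:low2}.} Take $\tau=\delta$. At a clear point with $j=j(x)\ge1$, let $\tilde g(x)=(-1)^je_1$. Elsewhere let the oracle be exact. By \eqref{eq:tilt}, the tangent of the angle between $\tilde g(x)$ and $g(x)$ is at most $\delta$, so Assumption 3 holds. Put $q:=1$.

\medskip\noindent\textbf{Case 2: bound \eqref{eq:low1}.} Take $\tau=1$ and the exact oracle. Put $q:=n$.

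\medskip
\emph{Step 1: an auxiliary game.} The game is defined for all $U$ and $b$. If a query $x$ lies in $P$, the game stops and the method \emph{wins}. Otherwise the game reveals $j=j(x)$ and $\ell_j(x)$. In Case 2 it also reveals $u_j$ if $j\ge1$. A reply thus consists of an index and at most $q$ linear measurements of $U$.

From this reply, the formulas of Lemma~\ref{lem:hard} determine the answer that the oracle would give if $x$ were clear. They do not involve $b$. We pass this answer to the method.

Fix $U$ and the random seed of the method. Each query is then determined by the indices revealed before it. So all queries lie in a set of at most $(K+2)^{N'}$ points that does not depend on $b$. For fixed $x$ and $j$,
\[
\Prob_b\bigl(0<c_j(x)\le\eta\bigr)\le\frac{\eta}{\min\{s,5R^2\}} .
\]
By a union bound, we can choose $\eta$ so small that, with probability at least $9/10$, every query outside $P$ is clear.

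If this happens and $U$ is good, the game coincides with the true run on $(f,\tilde g)$ up to the first query in $P$. All $\varepsilon$-solutions lie in $P$. The guarantee of the method and \eqref{eq:good} therefore give
\begin{equation}\label{eq:win}
\Prob(\text{win})\ge\tfrac23-\tfrac1{10}-2e^{-n/32}\ge\tfrac12 .
\end{equation}
Fix $b$ and a seed for which $\Prob(\text{win})\ge1/2$. From now on the only randomness is $U$, with its unconditioned Gaussian law. Let $\mathcal T$ be the transcript of the game. Put $\bar U:=\E[U\mid\mathcal T]$, with rows $\bar u_j$.

\emph{Step 2: the rows remain independent.} A reply can be generated as follows. We test the constraints in order, reveal the outcome of each test, and finally reveal the measurements for the first violated constraint. Each revealed item is a function of the earlier items and of at most one row of $U$. Conditioning a product measure on a function of one factor gives a product measure. By induction, $u_1,\dots,u_K$ are independent given $\mathcal T$.

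In particular, $\E\inner{\bar u_i}{\bar u_j}=\E\inner{u_i}{u_j}=0$ for $i\ne j$. Hence, with $\|\cdot\|_F$ the Frobenius norm,
\begin{equation}\label{eq:orth}
\E\Bigl\|\sum_j\bar u_j\Bigr\|^2=\E\|\bar U\|_F^2 .
\end{equation}

\emph{Step 3: the conditional mean is small.} Let $Z(\mathcal T):=\bar U/\|\bar U\|_F$, with $Z=0$ if $\bar U=0$. By Jensen's inequality,
\[
\E\|\bar U\|_F^2\le\E\inner{Z(\mathcal T)}U^2 .
\]

Fix a sequence $J\in\{0,\dots,K,\text{stop}\}^{N'}$. Let $\mathcal T_J$ be the transcript obtained when the game announces the entries of $J$, whether or not they are correct, together with the true measurements for the announced indices. On transcripts that cannot occur in the game, extend the method and $Z$ in any measurable way with $\|Z\|_F\le1$.

For fixed $J$, the transcript $\mathcal T_J$ is determined by at most $qN'$ linear measurements of $U$, each chosen from the results of the previous ones. The number $\inner{Z(\mathcal T_J)}U$ is one more measurement of this kind. Orthonormalize the measurement directions as they appear, inserting a new orthogonal direction whenever one is redundant. By rotational invariance, the coordinates of $U$ along the resulting directions are independent standard Gaussian variables. Thus $\inner{Z(\mathcal T_J)}U^2$ is bounded by a $\chi^2$ variable with $qN'+1$ degrees of freedom, and
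\[
\E\exp\Bigl(\tfrac14\inner{Z(\mathcal T_J)}U^2\Bigr)\le2^{(qN'+1)/2}.
\]

The actual transcript always equals $\mathcal T_J$ for one of the $(K+2)^{N'}$ sequences $J$. Another application of Jensen's inequality gives
\begin{equation}\label{eq:info}
\E\|\bar U\|_F^2\le4\ln\Bigl((K+2)^{N'}2^{(qN'+1)/2}\Bigr)\le4N'\ln(K+2)+2qN'+2 .
\end{equation}

\emph{Step 4: winning requires a large conditional mean.} Let $z:=x'$ if the method wins with the query $x$, and let $z:=0$ otherwise. This vector is determined by $\mathcal T$, and $\|z\|\le3R$. By conditional independence,
\begin{align*}
\E\Bigl[\Bigl\langle\sum_ju_j,z\Bigr\rangle^2\Bigm|\mathcal T\Bigr]
&=\Bigl\langle\sum_j\bar u_j,z\Bigr\rangle^2+\sum_j\operatorname{Var}\bigl(\inner{u_j}z\mid\mathcal T\bigr)\\
&\le9R^2\Bigl(\Bigl\|\sum_j\bar u_j\Bigr\|^2+\E\bigl[\|U\|^2\mid\mathcal T\bigr]\Bigr).
\end{align*}
We take expectations. By \eqref{eq:corr} and \eqref{eq:win}, the expectation of the left-hand side is at least $R^2Kn/200$. With \eqref{eq:good}, \eqref{eq:orth} and \eqref{eq:info}, we obtain
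\[
\frac{Kn}{1800}\le N'\bigl(4\ln(K+2)+2q\bigr)+2+2n .
\]
Since $K\ge10^5$, it follows that
\[
N'\ge\frac{Kn}{2000\,\bigl(4\ln(K+2)+2q\bigr)} .
\]

In Case 1 we have $q=1$ and $K\asymp\min\{\delta^2S^2,d\}$, which gives \eqref{eq:low2}. In Case 2 we have $q=n\ge\ln(K+2)$ and $K\asymp\min\{S^2,d\}$, so $N'\ge K/12000$, which gives \eqref{eq:low1}. \qed

\end{document}
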